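\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\vt}{\vartheta}
\newcommand{\vtn}{\hat\vartheta_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\PP}}
\newcommand{\ind}[1]{I_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A single-observation criterion for the classical asymptotics of the MLE in distributional regression under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributional regression, a parametric family of conditional laws is usually fitted with the maximum likelihood estimator (MLE). For randomly right-censored responses, Kremling and Dikta proved that the MLE is asymptotically normal when the second derivatives of the log likelihood have an integrable envelope. We replace this assumption by a necessary and sufficient one. In a class of models that contains theirs and those of the standard Lipschitz theorem, the MLE and the likelihood ratio statistic both have their classical limits if and only if the log likelihood of one observation satisfies a one-sided tail condition. We also determine when this condition holds under every censoring distribution. Examples show that the result goes strictly beyond the usual sufficient conditions, and that censoring can turn an efficient MLE into one that is not $\sqrt n$-consistent, although the Fisher information stays positive definite.
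\end{abstract}

\section{Introduction}

Let $Y\ge0$ be an event time and $X$ a covariate vector with law $H$. Let $C\in[0,\infty]$ be a censoring time that is conditionally independent of $Y$ given $X$, with conditional distribution function $G(\cdot\mid x)$. We observe independent copies $W_1,\dots,W_n$ of $W=(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\ind{Y\le C}$. The law of $Y$ given $X=x$ is modelled by densities $f(y\mid\vt,x)$, $\vt\in\Theta\subseteq\R^q$, with respect to a $\sigma$-finite measure $\nu$. They are assumed to be measurable in $(x,y)$ and continuous in $\vt$. We write $\bar F(\cdot\mid\vt,x)$ for the survival function and $\vt_0$ for the true parameter. The MLE $\vtn$ maximizes
\begin{equation}
\ell_n(\vt)=\sum_{i=1}^n\log p_\vt(W_i),\qquad p_\vt(x,z,d)=f(z\mid\vt,x)^d\,\bar F(z\mid\vt,x)^{1-d}.
\end{equation}
With $\Sigma$ the Fisher information of $W$, the classical limits are
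\begin{equation}\label{eq:classical}
\sqrt n(\vtn-\vt_0)\Rightarrow\N_q(0,\Sigma^{-1}),\qquad 2\big(\ell_n(\vtn)-\ell_n(\vt_0)\big)\Rightarrow\chi^2_q.
\end{equation}

Kremling and Dikta (2025, Theorem 5) proved the first limit for consistent $\vtn$. They assume that $\ell_1$ is twice continuously differentiable, that its Hessian has an integrable envelope, and that derivatives and integrals can be interchanged. Our aim is to find out exactly when \eqref{eq:classical} holds. For $\eps>0$ and a small fixed radius $r_0$, put
\[
Q_\eps=\sup_{0<|\vt-\vt_0|\le r_0}\frac{\big(\ell_1(\vt)-\ell_1(\vt_0)-\eps\big)^+}{|\vt-\vt_0|^2}.
\]
This is the smallest $Q\ge 0$ for which the parabola $\eps+Q|\vt-\vt_0|^2$ lies above the log likelihood ratio of a single observation. In a wide class of models, we show that a consistent MLE satisfies \eqref{eq:classical} if and only if
\begin{equation}\label{eq:Q}
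\lim_{t\to\infty}t\,\PP(Q_\eps>t)=0\qquad\text{for every }\eps>0. \tag{Q}
\end{equation}
The equivalence holds model by model. Condition \eqref{eq:Q} involves no derivative, no modulus of continuity and no lower bound on the likelihood.

Three lines of earlier work are relevant. The first uses Taylor expansions, as in Borgan (1984), Hjort (1992) and Kremling and Dikta (2025) for censored data. The second starts from differentiability in quadratic mean (Le Cam, 1970), which survives censoring (Le Cam and Yang, 1988). In several dimensions it is supplemented by a square-integrable Lipschitz constant of $\ell_1$ (van der Vaart, 1998, Theorems 5.39 and 16.7), or by moment bounds of order larger than $q$, following Ibragimov and Has'minskii (1981). These are the results closest to ours, and we recover both criteria. The third line uses Hellinger bracketing or exponential moments, see van der Vaart and Wellner (1996, Section 3.4) and Spokoiny (2012). It also covers settings that we do not treat, such as discontinuous likelihoods or growing dimension. All these results give sufficient conditions, and we are not aware of an earlier characterization.

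Several of our tools are borrowed. Truncating the log likelihood ratio from below goes back at least to Wong and Shen (1995). Treating small summands by chaining and large ones separately is a standard device for empirical processes, see Andersen et al.\ (1988). That narrow peaks can mislead the MLE is a familiar source of counterexamples, see Le Cam (1990). The new step is Theorem~\ref{thm:upper}, which shows that the peaks of the whole sample contribute at most a fixed multiple of the largest single one.

Section~\ref{sec:cons} contains the consistency statement that we need, and Section~\ref{sec:norm} the main theorem. Section~\ref{sec:cens} studies the dependence on $G$, and Section~\ref{sec:ex} gives examples. All proofs are in the appendix.

\section{Consistency}\label{sec:cons}

We translate the parameter so that $\vt_0=0$. The letter $K$ denotes finite constants that may change from line to line, and $D$ is the gradient in $\vt$. The function $p_\vt$ is the density of $W$ with respect to the measure $\mu$ given by
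\[
\mu(dx,dz,\{1\})=(1-G(z-\mid x))\,\nu(dz)H(dx),\qquad \mu(dx,dz,\{0\})=G(dz\mid x)H(dx).
\]
By Scheff\'e's lemma it is continuous in $\vt$. Put
\[
\lambda_\vt=\log\frac{p_\vt}{p_0}(W),\quad \rho_\vt=\max(\lambda_\vt,-1),\quad L_n(\vt)=\ell_n(\vt)-\ell_n(0),\quad h^2(\vt)=\int(\sqrt{p_\vt}-\sqrt{p_0})^2d\mu .
\]
For $B_r=\{\vt\in\Theta:|\vt|\le r\}$ and an exponent $a\in(0,1]$, define
\[
U_r=\sup_{\vt\in B_r}\lambda_\vt,\qquad N_r=\sup_{\vt\ne\vt'\in B_r}\frac{|\rho_\vt-\rho_{\vt'}|}{(|\vt-\vt'|/r)^a}.
\]
A very weak bound on the H\"older constant $N_r$ already controls the envelope $U_r$.

\begin{lemma}\label{lem:grid}
For $T\ge\eps>0$ and $v\ge\eps$,
\begin{equation}\label{eq:grid}
\PP(U_r>v)\le\PP(N_r>T)+3^q(T/\eps)^{q/a}\sup_{\vt\in B_r}\PP(\lambda_\vt>v-\eps).
\end{equation}
With $\gamma=a/(2q)$ and a constant $K$ depending only on $q$, we have for $v\ge2$
\begin{equation}\label{eq:tail}
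\PP(U_r>v)\le\PP(N_r>e^{\gamma v})+Ke^{-v/2}\sup_{\vt\in B_r}h^2(\vt).
\end{equation}
\end{lemma}

This gives a convenient form of Wald's consistency theorem.

\begin{corollary}\label{cor:cons}
Let $\Theta'\subseteq B_r$ be compact and contain $0$. If $h>0$ on $\Theta'\setminus\{0\}$ and $\E\log^+N_r<\infty$, then $\ell_n$ has a measurable maximizer over $\Theta'$, and it converges to $\vt_0$ almost surely.
\end{corollary}

\section{Asymptotic normality}\label{sec:norm}

From now on, $\vt_0$ is an interior point of $\Theta$. Write $[x]_\tau=\max(-\tau,\min(x,\tau))$ and
\[
\kappa_r=r^{-2}\sup_{\vt\in B_r}\E\big|[\lambda_\vt]_1\big|^3 .
\]

\begin{definition}
The model is \emph{tame} if there are $a\in(0,1]$, $b\ge1$ and a Euclidean ball $B_{r_0}\subseteq\Theta$ such that the following hold.
\begin{itemize}
\item[(A1)] For some $S=S(W)$ with finite and positive definite $\Sigma=\E SS^\top$,
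\[
\int\big(\sqrt{p_\vt}-\sqrt{p_0}-\tfrac12\vt^\top S\sqrt{p_0}\big)^2d\mu=o(|\vt|^2)\qquad(\vt\to0).
\]
\item[(A2)] $\E\min\{1,(\rho_\vt-\rho_{\vt'})^2\}\le b\,r^2(|\vt-\vt'|/r)^a$ for all $r\le r_0$ and $\vt,\vt'\in B_r$.
\item[(A3)] $\PP(N_r>t)\le b\,r^2\kappa_r^{-b}\,t^{-a}$ for all $r\le r_0$ and $t\ge1$.
\end{itemize}
\end{definition}

Condition (A1) is differentiability in quadratic mean. It implies $\kappa_r>0$ and, by the next lemma, $\kappa_r\to0$. Condition (A2) holds whenever $\vt\mapsto\sqrt{p_\vt}$ is Lipschitz in $L^2(\mu)$, because $\rho_\vt$ is a Lipschitz function of $\sqrt{p_\vt/p_0}$. The diverging factor $\kappa_r^{-b}$ makes (A3) weak. If $\kappa_r=O(r^\eta)$ for some $\eta>0$, it is enough that a H\"older constant of some order has a moment of some positive order.

Define
\[
\Delta_n=\frac1{\sqrt n}\sum_{i=1}^nS(W_i),\qquad L_n^0(\vt)=\sqrt n\,\vt^\top\Delta_n-\frac n2\vt^\top\Sigma\vt,\qquad \Lambda_n=\max_{\R^q}L_n^0=\frac12\Delta_n^\top\Sigma^{-1}\Delta_n .
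\]
We call $\Theta'\subseteq\Theta$ \emph{full} if $0\in\Theta'$ and $\operatorname{dist}(\vt,\Theta')=o(|\vt|)$ as $\vt\to0$. This means that its approximating cone in the sense of Chernoff (1954) is $\R^q$. Every neighborhood of $\vt_0$ is full. An \emph{MLE over $\Theta'$} is a sequence of measurable $\vtn\in\Theta'$ with $\ell_n(\vtn)\ge\sup_{\Theta'}\ell_n-\op(1)$. The following consequences of (A1) are essentially classical.

\begin{lemma}\label{lem:dqm}
Assume (A1). Then $\E S=0$, and the following hold.
\begin{itemize}
\item[(a)] $\E([\lambda_\vt]_1-\vt^\top S)^2+\E|[\lambda_\vt]_1|^3+\E[e^{\lambda_\vt};\lambda_\vt>1]=o(|\vt|^2)$ as $\vt\to0$.
\item[(b)] $\E[\lambda_\vt]_1=-\frac12\vt^\top\Sigma\vt+o(|\vt|^2)$ as $\vt\to0$.
\item[(c)] If $\vt_n\to0$ and $n\E|[\lambda_{\vt_n}]_1|^3\to0$, then $L_n(\vt_n)=L_n^0(\vt_n)+\op(1+n|\vt_n|^2)$.
\item[(d)] If $\Theta'$ is full, then $\sup_{\Theta'}L_n\ge\Lambda_n-\op(1)$.
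\end{itemize}
\end{lemma}

In a tame model, the expansion in (c) need not be uniform in $\vt$. The next theorem bounds the possible excess. It does not assume \eqref{eq:Q}.

\begin{theorem}\label{thm:upper}
In a tame model there is an integer $k=k(a,b,q)$ with the following property. For every $\eps>0$ and every sequence $s_n\to0$, with probability tending to one,
\[
L_n(\vt)\le L_n^0(\vt)+\eps(1+n|\vt|^2)+k\max_{i\le n}\lambda_\vt(W_i)^+\qquad\text{for all }|\vt|\le s_n .
\]
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
In a tame model, the following statements are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{eq:Q} holds.
\item[(ii)] For every full $\Theta'$, every consistent MLE over $\Theta'$ satisfies $\sqrt n(\vtn-\vt_0)\Rightarrow\N_q(0,\Sigma^{-1})$.
\item[(iii)] For some neighborhood $\Theta'\subseteq\Theta$ of $\vt_0$, some MLE over $\Theta'$ satisfies $2L_n(\vtn)\Rightarrow\chi_q^2$.
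\end{itemize}
If they hold, every consistent MLE over a full set satisfies
\begin{equation}\label{eq:linear}
\sqrt n(\vtn-\vt_0)=\frac1{\sqrt n}\sum_{i=1}^n\Sigma^{-1}S(W_i)+\op(1),\qquad L_n(\vtn)=\Lambda_n+\op(1).
\end{equation}
In particular, a consistent MLE over $\Theta$ satisfies \eqref{eq:classical} if and only if \eqref{eq:Q} holds.
\end{theorem}

Note the quantifier in (ii). We do not claim that the normal limit over the single set $\Theta$, without the chi-square limit, implies \eqref{eq:Q}.

\begin{remark}\label{rem:radius}
The radius in the definition of $Q_\eps$ does not matter. Enlarging it from $r'$ to $r$ adds at most $\PP(U_r>tr'^2)$ to $\PP(Q_\eps>t)$. By \eqref{eq:tail}, this is exponentially small in $t$ if $N_r$ has a moment of positive order.
\end{remark}

Without the factor $\kappa_r^{-b}$ in (A3), condition \eqref{eq:Q} is automatic.

\begin{lemma}\label{lem:auto}
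If (A1) holds and $\PP(N_r>t)\le br^2t^{-a}$ for all $r\le r_0$ and $t\ge1$, then \eqref{eq:Q} holds.
\end{lemma}

The earlier theorems lie in this subclass. Fix a closed ball $V\subseteq\Theta$ centered at $\vt_0$. For $0<s\le1$, let $M_s$ be the $s$-H\"older constant of $\ell_1$ on $V$. For $1<s\le2$, let $M_s$ be the $(s-1)$-H\"older constant of $D\ell_1$ on $V$, with $M_s=\infty$ if $\ell_1$ is not differentiable.

\begin{corollary}\label{cor:holder}
Assume (A1) and $\PP(M_s>t)=O(t^{-2/s})$ for some $s\in(0,2]$. If $s\le1$, assume also (A2). Then the model is tame and \eqref{eq:Q} holds, so every consistent MLE satisfies \eqref{eq:classical} and \eqref{eq:linear}. These assumptions hold with $s=2$ under those of Kremling and Dikta (2025, Theorem 5). They hold with $s=1$ under (A1) and $\E M_1^2<\infty$, as assumed by van der Vaart (1998, Theorem 5.39).
\end{corollary}

Thus the envelope of the Hessian need not be integrable. A tail of order $1/t$ is enough.

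\section{The role of the censoring distribution}\label{sec:cens}

Since $G$ is unknown in practice, we want conditions that involve only $f$ and $H$. Let $f$ be positive and continuously differentiable in $\vt\in V$. Suppose that for some $\eta\in(0,1]$
\begin{itemize}
\item[(B1)] $\sup_{\vt\in V}\iint|D\log f(y\mid\vt,x)|^{2+\eta}f(y\mid\vt,x)\,\nu(dy)H(dx)<\infty$,
\item[(B2)] $\E\,\Gamma(X)^\eta<\infty$, where $\Gamma(x)=\int\sup_{\vt\in V}|Df(y\mid\vt,x)|\,\nu(dy)$.
\end{itemize}
The number $\eta$ may be arbitrarily small, whatever the dimension $q$. With $\sup\emptyset=0$, put
\[
\sigma_{\eps,t}(x)=\sup\big\{\bar F(z\mid0,x):\ z\ge0,\ \bar F(z\mid\vt,x)>e^{\eps+t|\vt|^2}\bar F(z\mid0,x)\text{ for some }\vt\in V\big\}.
\]

\begin{theorem}\label{thm:cens}
Assume (B1) and (B2). Call $G$ nondegenerate if $\Sigma=\E[D\ell_1(0)D\ell_1(0)^\top]$ is positive definite.
\begin{itemize}
\item[(a)] For every nondegenerate $G$, the model is tame with $S=D\ell_1(0)$, so Theorem~\ref{thm:main} applies. If (B1) holds with an exponent $m>\max(q,2)$ in place of $2+\eta$, then \eqref{eq:Q} holds for all these $G$.
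\item[(b)] Suppose also that the uncensored model is nondegenerate, and that $\vt\mapsto f(\cdot\mid\vt,x)$ is differentiable in quadratic mean at $\vt_0$ for $H$-almost every $x$. Then \eqref{eq:Q} holds for every nondegenerate $G$ if and only if it holds without censoring and
\begin{equation}\label{eq:allG}
\lim_{t\to\infty}t\,\E\,\sigma_{\eps,t}(X)=0\qquad\text{for every }\eps>0 .
\end{equation}
Condition \eqref{eq:allG} is automatic if $X$ takes finitely many values.
\end{itemize}
\end{theorem}

The second sentence of (a) is a criterion of the Ibragimov--Has'minskii type. By (b), nondegenerate censoring cannot destroy \eqref{eq:Q} if the covariate has finite range. For general covariates it can, as we show next.

\section{Examples}\label{sec:ex}

In the following families, $q=3$, $\Theta=V$ is the closed unit ball, and $f$ is positive and infinitely differentiable in $\vt$. Condition (B1) holds. Both without censoring and for $C\equiv1$, the information is positive definite and the MLE is consistent. Unless stated otherwise, $C\equiv1$.

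\begin{theorem}\label{thm:ex}
Let $\alpha\in(0,1)$, and let $\Psi\ge1$ be nondecreasing with $\log\Psi(t)=o(\log t)$.
\begin{itemize}
\item[(a)] There is a family with (B2) that satisfies \eqref{eq:Q} without censoring, while for $C\equiv1$ the sequence $\sqrt n(\vtn-\vt_0)$ is not bounded in probability. In the censored model, $\sup_tt\,\PP(Q_\eps>t)<\infty$ for all $\eps>0$, and each $M_s$ has all moments of positive order less than $2/(s(1+\alpha))$.
\item[(b)] There is a family with (B2) and \eqref{eq:Q} for which
\[
\E M_1^\alpha=\infty,\qquad\E|S|^q=\infty,\qquad\limsup_{r\to0}\,r^{-2}\,\E\sup_{\vt\in B_r}\big(\sqrt{p_\vt/p_0}-1\big)^2=\infty .
\]
\item[(c)] There is a family with $\E\Psi(\Gamma(X))<\infty$ and \eqref{eq:Q} for which $L_n(\vtn)\to\infty$ in probability along a subsequence.
\end{itemize}
\end{theorem}

By (a), the exponent $2/s$ in Corollary~\ref{cor:holder} cannot be lowered, and boundedness in place of \eqref{eq:Q} does not even give the rate. The family in (b) is covered by Theorem~\ref{thm:main}. It violates the Lipschitz condition, the moment condition of order $q$, and the bound of order $r$ on the Hellinger envelope that local bracketing uses to obtain the rate $\sqrt n$. By (c), the power moment in (B2) cannot be replaced by any subpolynomial moment.

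\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Andersen, N. T., Gin\'e, E., Ossiander, M. and Zinn, J. (1988). The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. \emph{Probab. Theory Related Fields} 77, 271--305.
\item Borgan, \O. (1984). Maximum likelihood estimation in parametric counting process models, with applications to censored failure time data. \emph{Scand. J. Statist.} 11, 1--16.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.
\item Ferguson, T. S. (1996). \emph{A Course in Large Sample Theory}. Chapman \& Hall.
\item Hjort, N. L. (1992). On inference in parametric survival data models. \emph{Int. Statist. Rev.} 60, 355--387.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
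\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40, 633--643.
\item Kremling, G. and Dikta, G. (2025). Asymptotic properties of the MLE in distributional regression under random censoring. arXiv:2503.14311.
\item Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. \emph{Ann. Math. Statist.} 41, 802--828.
\item Le Cam, L. (1990). Maximum likelihood: an introduction. \emph{Int. Statist. Rev.} 58, 153--171.
\item Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.
\item Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2877--2909.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
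\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
\end{list}}

\appendix
\section*{Appendix}
\section{Proofs of main theorems}

For $0<u\le1$, a \emph{$u$-grid} of a subset of $B_r$ is a maximal $ru$-separated subset of it. It has at most $(3/u)^q$ points, and every point of the set is within distance $ru$ of the grid.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $s_n\ge n^{-1/2}$. Let $R$ run through those numbers $1,2,4,\dots$ for which $r=R/\sqrt n\le2s_n$. For each $R$ put
\[
\kappa=\kappa_r,\qquad\tau=\kappa^{1/6},\qquad T=(R/\kappa)^{(b+3)/a}.
\]
By Lemma~\ref{lem:dqm}(a), $\bar\kappa_n=\sup_{r\le2s_n}\kappa_r\to0$, so we may assume $\tau\le1/2$. All terms $o(\cdot)$ in this proof refer to $n\to\infty$ and are uniform in $R$. Since $\sum_R1/R\le2$, we may discard for each $R$ an event of probability $o(1/R)$.

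By (A3),
\begin{equation}\label{eq:N}
n\PP(N_r>T)\le bR^2\kappa^{-b}(\kappa/R)^{b+3}\le b\kappa/R .
\end{equation}
We discard the event that $N_r(W_i)>T$ for some $i$. With $g_\vt=[\lambda_\vt]_\tau\ind{N_r\le T}$, we then have
\begin{equation}\label{eq:split}
L_n(\vt)\le\sum_{i=1}^ng_\vt(W_i)+\sum_{i=1}^n(\lambda_\vt(W_i)-\tau)^+,\qquad\vt\in B_r .
\end{equation}

\emph{The first sum.} We have $|[\lambda_\vt]_1-[\lambda_\vt]_\tau|\le|[\lambda_\vt]_1|\ind{|\lambda_\vt|>\tau}$. The first two moments of the right side are at most $r^2\kappa/\tau^2=o(r^2)$. Also $\PP(N_r>T)\le b\kappa r^2$ by \eqref{eq:N}. Lemma~\ref{lem:dqm} therefore gives, uniformly in $\vt\in B_r$,
\begin{equation}\label{eq:moments}
n\E g_\vt=-\tfrac n2\vt^\top\Sigma\vt+o(R^2),\qquad n\E(g_\vt-\vt^\top S)^2=o(R^2).
\end{equation}
The process $\Xi(\vt)=\sum_i(g_\vt(W_i)-\E g_\vt)$ is continuous. Let $\vt^{(m)}$ be a point nearest to $\vt$ in a $2^{-m}$-grid of $B_r$. As $\vt$ varies, there are at most $(3\cdot2^{m+1})^{2q}$ functions $g_{\vt^{(m+1)}}-g_{\vt^{(m)}}$. Since $[\lambda_\vt]_\tau=[\rho_\vt]_\tau$ and $2\tau\le1$, each has second moment at most $2br^22^{-am}$ by (A2). Each is bounded in absolute value by $2\min(\tau,T2^{-am})$.

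For a finite class $\mathcal G$ of bounded functions, van der Vaart (1998, Lemma 19.33) states that
\[
\E\max_{g\in\mathcal G}\Big|\sum_{i=1}^n(g(W_i)-\E g)\Big|\le K\Big(\sqrt{n\log(1+|\mathcal G|)}\max_g\|g\|_2+\log(1+|\mathcal G|)\max_g\|g\|_\infty\Big).
\]
Summing this bound over $m\ge m_0\ge1$ yields
\[
\E\sup_{B_r}|\Xi(\vt)-\Xi(\vt^{(m_0)})|\le KR\sum_{m\ge m_0}\sqrt m\,2^{-am/2}+K\sum_{m\ge1}m\min(\tau,T2^{-am}).
\]
The last sum is at most $K\tau\log^2(T/\tau)\le K\kappa^{1/6}\log^2(R/\kappa)=o(R)$. For fixed $m_0$, the coarsest grid has a bounded number of points, so \eqref{eq:moments} gives $\E\sup_{B_r}|\Xi(\vt^{(m_0)})-\sqrt n\,\Delta_n^\top\vt^{(m_0)}|=o(R)$. Finally, $\E\sup_{B_r}|\sqrt n\,\Delta_n^\top(\vt-\vt^{(m_0)})|\le KR2^{-m_0}$. Letting first $n$ and then $m_0$ tend to infinity, we obtain
\[
\E\sup_{B_r}|\Xi(\vt)-\sqrt n\,\vt^\top\Delta_n|=o(R).
\]
By Markov's inequality and \eqref{eq:moments}, outside an event of probability $o(1/R)$ the first sum in \eqref{eq:split} is at most $L_n^0(\vt)+\eps R^2$ on all of $B_r$.

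\emph{The second sum.} Take a $(\tau/(2T))^{1/a}$-grid of $B_r$. It has at most $(R/\kappa)^A$ points, for an integer $A=A(a,b,q)$. If $\vt'$ is a grid point nearest to $\vt$, then $N_r(W_i)\le T$ implies
\begin{equation}\label{eq:near}
(\lambda_\vt(W_i)-\tau)^+\le(\lambda_{\vt'}(W_i)-\tau/2)^+ .
\end{equation}
Put $k=8A+8$. We distinguish two cases.

Suppose $R\le\kappa^{-1/8}$. Then $n\PP(\lambda_{\vt'}>\tau/2)\le8R^2\kappa/\tau^3\le8\kappa^{1/4}$. The probability that some grid point has $\lambda_{\vt'}(W_i)>\tau/2$ for $k$ distinct indices is thus at most
\[
\kappa^{-2A}(8\kappa^{1/4})^k=8^k\kappa^2\le8^k\kappa/R .
\]
Outside this event, \eqref{eq:near} shows that the second sum has fewer than $k$ nonzero terms for every $\vt\in B_r$. It is then at most $k\max_i\lambda_\vt(W_i)^+$.

Suppose $R>\kappa^{-1/8}$. The grid has at most $R^{9A}$ points, and by Lemma~\ref{lem:dqm}(a)
\[
\E e^{(\lambda_{\vt'}-\tau/2)^+}-1\le2\E[\lambda_{\vt'};\tau/2<\lambda_{\vt'}\le1]+\E[e^{\lambda_{\vt'}};\lambda_{\vt'}>1]\le8r^2\kappa/\tau^2+o(r^2)=o(r^2).
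\]
By \eqref{eq:near} and the exponential Markov inequality, the second sum exceeds $\eps R^2$ somewhere on $B_r$ with probability at most $R^{9A}e^{-\eps R^2/2}$, for large $n$. The sum of these bounds over dyadic $R>\bar\kappa_n^{-1/8}$ tends to zero.

Hence, with probability tending to one, $L_n(\vt)\le L_n^0(\vt)+2\eps R^2+k\max_i\lambda_\vt(W_i)^+$ for all $R$ and all $\vt\in B_r$. For $|\vt|\le s_n$, the smallest $R\ge\sqrt n|\vt|$ satisfies $R^2\le1+4n|\vt|^2$. As $\eps$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\hat\beta=\sqrt n\,\vtn$ and $\beta^0=\Sigma^{-1}\Delta_n$. Then
\begin{equation}\label{eq:square}
L_n^0(\vtn)=\Lambda_n-\tfrac12(\hat\beta-\beta^0)^\top\Sigma(\hat\beta-\beta^0).
\end{equation}

\emph{Step 1: sufficiency.} Assume \eqref{eq:Q}, and let $\vtn$ be a consistent MLE over a full set. Choose $s_n\to0$ with $\PP(|\vtn|>s_n)\to0$. For each $\eps>0$ we have $n\PP(Q_\eps>\eps n)\to0$. So, with probability tending to one, $\max_i\lambda_\vt(W_i)^+\le\eps(1+n|\vt|^2)$ on $B_{r_0}$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:dqm}(d) now give
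\[
\Lambda_n-\op(1)\le L_n(\vtn)\le L_n^0(\vtn)+\op(1)(1+|\hat\beta|^2).
\]
Since $\beta^0=O_\PP(1)$, equation \eqref{eq:square} yields $|\hat\beta-\beta^0|^2\le\op(1)(1+|\hat\beta-\beta^0|^2)$. Both parts of \eqref{eq:linear} follow, and the central limit theorem gives (ii).

By (A1), we can fix $s\in(0,r_0]$ with $h>0$ on $B_s\setminus\{0\}$. By (A3) and Corollary~\ref{cor:cons}, there is a consistent MLE over every compact subset of $B_s$ that contains $0$. Taking $B_s$ itself proves (iii).

\emph{Step 2: locating the peaks when \eqref{eq:Q} fails.} Suppose that $t\PP(Q_\eps>t)\ge4c>0$ along a sequence $t\to\infty$. In Steps 2 and 3, limits are taken along this sequence. For $j\ge0$ put
\[
r_j=2^{-j}r_0,\qquad v_j=tr_j^2,\qquad O_j=\{r_j/2<|\vt|\le r_j\}.
\]
Call $j$ \emph{high} if $v_j\ge\kappa_{r_j}^{-1/2}$. Every fixed $j$ is eventually high. The smallest $v_j$ with $j$ high tends to infinity, because $\kappa_{r_j}\to0$ as $j\to\infty$ and $v_j\to\infty$ for fixed $j$. By \eqref{eq:tail}, (A3) and $h^2(\vt)\le K|\vt|^2$,
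\[
\sum_{j\text{ high}}t\,\PP(U_{r_j}>v_j/4)\le K\sum_{j\text{ high}}v_j^{1+2b}e^{-a\gamma v_j/4}\to0,
\]
where we used that the $v_j$ form a geometric sequence. Let $\Theta_t$ be the union of the shells $O_j$ with $j$ not high. On such a shell, $t\E|[\lambda_\vt]_1|^3\le v_j\kappa_{r_j}\le\kappa_{r_j}^{1/2}$. Hence
\begin{equation}\label{eq:low}
\sup_{\Theta_t}|\vt|\to0,\qquad\sup_{\Theta_t}t\,\E|[\lambda_\vt]_1|^3\to0 .
\end{equation}

The event $Q_\eps>t$ means that $\lambda_\vt>\eps+t|\vt|^2$ for some $\vt\in B_{r_0}$. If $\vt\in O_j$, this forces $U_{r_j}>v_j/4$. So, for large $t$, such a point exists in $\Theta_t$ with probability at least $2c/t$. Pass to a subsequence, and reverse the sign of the first coordinate if necessary. Then the set
\[
\mathcal A=\{w:\lambda_\vt(w)>\eps+t|\vt|^2\text{ for some }\vt\in\Theta_t\text{ with }\vt_1\ge0\}
\]
has $\PP(\mathcal A)\ge c/t$. On $\mathcal A$ we choose such a point $\vt^*(w)$ measurably, from a countable dense subset of $\Theta_t\cap\{\vt_1\ge0\}$. By continuity $Q_\eps<\infty$ almost surely, so $\PP(\mathcal A)\to0$.

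\emph{Step 3: one peak raises the maximum.} Let $n=\lfloor t/(\|\Sigma\|+2)\rfloor$. Choose an open ball $\Omega'$ whose closure lies in the nonempty open set
\[
\Omega=\{x\in\R^q:\ |x|^2<\eps/2,\ x^\top\Sigma^{-1}x<\eps/2,\ (\Sigma^{-1}x)_1<0\}.
\]
Let $\pi>0$ be its $\N_q(0,\Sigma)$ probability, and put $\Delta^{(i)}=\Delta_n-S(W_i)/\sqrt n$. Let $E_i$ be the event that $W_i\in\mathcal A$, that $\Delta^{(i)}\in\Omega'$, and that
\[
\sum_{l\ne i}\lambda_{\vt^*(W_i)}(W_l)\ge\beta^\top\Delta^{(i)}-\tfrac12\beta^\top\Sigma\beta-\frac\eps8-|\beta|^2,\qquad\beta=\sqrt n\,\vt^*(W_i).
\]
By \eqref{eq:low}, Lemma~\ref{lem:dqm}(c) applies to the other $n-1$ observations along every sequence of points of $\Theta_t$, and hence uniformly over $\Theta_t$. Conditioning on $W_i$ gives $\PP(E_i)=\PP(\mathcal A)(\pi+o(1))$. On $E_i$ we have $\lambda_{\vt^*(W_i)}(W_i)>\eps+(\|\Sigma\|+2)|\beta|^2$, so
\[
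L_n(\vt^*(W_i))\ge\tfrac78\eps+|\beta|^2-|\beta||\Delta^{(i)}|\ge\tfrac78\eps-\tfrac14|\Delta^{(i)}|^2\ge\tfrac34\eps .
\]
Fix $0<c'<\min\{\pi,c/(\|\Sigma\|+2)\}$ and let $m=\lceil c'/\PP(\mathcal A)\rceil$. Then $m\le n$ eventually, and Bonferroni's inequality gives
\[
\PP\Big(\bigcup_{i\le m}E_i\Big)\ge m\PP(\mathcal A)(\pi+o(1))-\tfrac12m^2\PP(\mathcal A)^2\to c'\pi-\tfrac12c'^2>0 .
\]
Since $\max_i|S(W_i)|=\op(\sqrt n)$, we have $\Delta_n\in\Omega$ on this union, up to an event of vanishing probability. In that case $\Lambda_n<\eps/4$ and $\beta^0_1<0$. Writing $B_u^+=B_u\cap\{\vt_1\ge0\}$, we have shown that for every $u>0$
\begin{equation}\label{eq:excess}
\limsup_{n\to\infty}\PP(\mathcal E_n)>0,\qquad\mathcal E_n=\Big\{\beta_1^0<0,\ \sup_{B_u^+}L_n\ge\Lambda_n+\eps/2\Big\}.
\end{equation}

\emph{Step 4: (iii) implies (i).} Under (iii), $L_n(\vtn)$ and $\Lambda_n$ have the same limit law. So the bounded variable $\arctan L_n(\vtn)-\arctan\Lambda_n$ has mean tending to zero. Its negative part tends to zero in probability by Lemma~\ref{lem:dqm}(d). It therefore tends to zero in $L^1$. By tightness, $\sup_{\Theta'}L_n=\Lambda_n+\op(1)$. Since $\Theta'$ contains some $B_u$, this excludes \eqref{eq:excess}.

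\emph{Step 5: (ii) implies (i).} Suppose that (ii) holds and \eqref{eq:Q} fails. Use \eqref{eq:excess} with $u=s$ from Step 1. By Lemma~\ref{lem:dqm}(a),
\[
e_j=r_j^{-2}\sup_{\vt\in O_j}\big(\E([\lambda_\vt]_1-\vt^\top S)^2+\E|[\lambda_\vt]_1|^3\big)\to0 .
\]
Choose integers $m_j\to\infty$ with $m_j^qe_j\to0$, and let $\mathcal D_j$ be a $(1/m_j)$-grid of $O_j\subseteq B_{r_j}$. Put $\mathcal D=\bigcup_{r_j\le s}\mathcal D_j$. The set $\Theta'=B_s^+\cup\mathcal D$ is compact and full. By Step 1, there is a consistent MLE $\vtn$ over it.

Fix $M>1$ and $\eps'>0$, and let $\vt\in\mathcal D_j$ satisfy $1/M\le\sqrt n|\vt|\le M$. Outside an event of probability at most $4M^2e_j$, all $|\lambda_\vt(W_i)|\le1$. Lemma~\ref{lem:dqm}(b) and Chebyshev's inequality then give, for large $n$,
\[
\PP(|L_n(\vt)-L_n^0(\vt)|>\eps')\le4M^2(1+4/\eps'^2)\,e_j .
\]
A bounded number of shells meet this annulus, and their indices tend to infinity with $n$. By a union bound, $L_n-L_n^0\to0$ in probability, uniformly on the part of $\mathcal D$ in the annulus.

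By (ii), $\hat\beta$ is asymptotically normal, so $\vtn$ lies in the annulus with probability close to one if $M$ is large. On the event $\{\hat\beta_1<0\}$ we have $\vtn\in\mathcal D$, and therefore
\[
\Lambda_n-\op(1)\le L_n(\vtn)=L_n^0(\vtn)+\op(1).
\]
By \eqref{eq:square}, on this event $\hat\beta=\beta^0+\op(1)$ and $\sup_{\Theta'}L_n=\Lambda_n+\op(1)$. As $\beta^0_1$ has a continuous limit law, it follows that
\[
\PP(\hat\beta_1<0)\le\PP(\beta_1^0<0)-\PP(\mathcal E_n)+o(1).
\]
Both $\PP(\hat\beta_1<0)$ and $\PP(\beta_1^0<0)$ tend to $1/2$. This contradicts \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cens}]
(a) For almost every $x$ we have $\Gamma(x)<\infty$, so $\bar F(z\mid\vt,x)$ can be differentiated under the integral sign. Thus, for $\mu$-almost every $w$, the map $\vt\mapsto p_\vt(w)$ is either identically zero or positive and continuously differentiable on $V$. For $g\ge0$, Fubini's theorem gives
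\begin{equation}\label{eq:fubini}
\int g(z)(1-G(z-\mid x))\,\nu(dz)+\iint_{y>z}g(y)\,\nu(dy)G(dz\mid x)=\int g\,d\nu .
\end{equation}
Let $m=2+\eta$. By Jensen's inequality, $|D\log\bar F(z)|^m\bar F(z)\le\int_{y>z}|D\log f|^mf\,d\nu$. So (B1) and \eqref{eq:fubini} imply
\begin{equation}\label{eq:score}
\sup_{\vt\in V}\int|D\log p_\vt|^mp_\vt\,d\mu<\infty .
\end{equation}
Truncation of the score and Scheff\'e's lemma now show that the information matrix is continuous in $\vt$. Continuous differentiability of $\sqrt{p_\vt}$ and continuity of the information imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). This proves (A1).

Integrating \eqref{eq:score} along segments gives $\|p_\vt^{1/m}-p_{\vt'}^{1/m}\|_{L^m(\mu)}\le K|\vt-\vt'|$. Since $\rho_\vt$ is a Lipschitz function of $\phi_\vt=(p_\vt/p_0)^{1/m}$, we get $\E|\rho_\vt-\rho_{\vt'}|^m\le K|\vt-\vt'|^m$. This yields (A2) for every $a\le1$. As $m\le3$, it also yields $\kappa_r\le Kr^\eta$.

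Let $\Gamma^*=\sup_V|Dp_\vt|/p_0$. By \eqref{eq:fubini}, $\E[\Gamma^*\mid X]\le\Gamma(X)$, so $\E(\Gamma^*)^\eta<\infty$ by Jensen's inequality and (B2). Since $\rho_\vt$ is an $e$-Lipschitz function of $p_\vt/p_0$, we have $N_r\le2er\Gamma^*$ whenever $B_r\subseteq V$. Hence
\[
\PP(N_r>t)\le Kt^{-\eta}\le Kr^2\kappa_r^{-2/\eta}t^{-\eta}.
\]
This is (A3) with $a=\eta$, large $b$ and small $r_0$. By Remark~\ref{rem:radius}, we may define $Q_\eps$ with the ball $V$ for every $G$.

Now let (B1) hold with $m>\max(q,2)$. Then so does \eqref{eq:score}, which gives $\sup_V\E|D\phi_\vt|^m<\infty$. With $a=1-q/m$, Morrey's inequality on $B_r$ yields $N_r^m\le Kr^{m-q}\int_{B_r}|D\phi_\vt|^md\vt$. Thus $\E N_r^m\le Kr^m$, and Lemma~\ref{lem:auto} gives \eqref{eq:Q}.

(b) By right continuity in $z$ and continuity in $\vt$, the definition of $\sigma_{\eps,t}$ may be restricted to rational $z$ and to a countable dense set of $\vt$. So $\sigma_{\eps,t}$ is measurable. Let $\tilde Q_\eps$ denote $Q_\eps$ for the uncensored observation $(X,Y)$. Separating $\delta=1$ from $\delta=0$ gives, for every $G$,
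\[
\PP(Q_\eps>t)\le\PP(\tilde Q_\eps>t)+\E\,\sigma_{\eps,t}(X).
\]
This proves sufficiency.

Next we show that $t\sigma_{\eps,t}(x)\to0$ for almost every $x$. Fix an $x$ at which the conditional model is differentiable in quadratic mean, with score $S_x$, and write $f_\vt=f(\cdot\mid\vt,x)$. Let $t\to\infty$, and let $(z,\vt)$, depending on $t$, satisfy the inequality in the definition of $\sigma_{\eps,t}(x)$. Put $\sigma=\bar F(z\mid0,x)$. We must show $t\sigma\to0$, so we may assume $\sigma\ge t^{-2}$. Then $t|\vt|^2\le2\log t$, and hence $0\ne\vt\to0$. By the triangle inequality in $L^2((z,\infty),\nu)$,
\[
\frac\sigma4(\eps+t|\vt|^2)^2\le\Big(\sqrt{\bar F(z\mid\vt,x)}-\sqrt\sigma\Big)^2\le\int_{y>z}(\sqrt{f_\vt}-\sqrt{f_0})^2d\nu\le|\vt|^2\Big(\int_{y>z}|S_x|^2f_0\,d\nu+o(1)\Big).
\]
This first shows $\sigma\to0$. The last integral therefore tends to zero. The left side is at least $\sigma\eps t|\vt|^2$, so $t\sigma\to0$. In particular, \eqref{eq:allG} holds if $X$ has finite range.

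For necessity, note that $C\equiv\infty$ is nondegenerate, so \eqref{eq:Q} must hold without censoring. Suppose that \eqref{eq:allG} fails. Then there are $\eps,c>0$ and $t_k\to\infty$ such that $g_k=t_k\sigma_{\eps,t_k}$ has $\int g_k\,dH\ge c$. Let $A_k=\{g_k>c/2\}$. Then $\int_{A_k}g_k\,dH\ge c/2$, and $H(A_k)\to0$ because $g_k\to0$ almost everywhere. Pass to a subsequence with $\sum_{l>k}H(A_l)\le c/(4t_k)$. Since $g_k\le t_k$, the disjoint sets $A_k'=A_k\setminus\bigcup_{l>k}A_l$ satisfy $\int_{A_k'}g_k\,dH\ge c/4$.

For $x\in A_k'$, let $z(x)$ be the first rational, in a fixed enumeration, that is allowed in the definition of $\sigma_{\eps,t_k}(x)$ and has $\bar F(z(x)\mid0,x)\ge\sigma_{\eps,t_k}(x)/2$. Put $z(x)=\infty$ for all other $x$. Let an independent fair coin decide whether $C=z(X)$ or $C=\infty$. The information is at least half of the uncensored one, so this $G$ is nondegenerate. But $t_k\PP(Q_\eps>t_k)\ge\frac14\int_{A_k'}g_k\,dH\ge c/16$ for all $k$, so \eqref{eq:Q} fails.
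\end{proof}

\section{Construction of the examples}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Let $Y\in\{1,2,3\}$, and let $\nu$ be counting measure. For $C\equiv1$, an observation is censored exactly when $Y>1$. The covariate is $X=(J,\zeta)$, where the \emph{type} $J$ is a nonnegative integer and $\zeta$ is independent of $J$ and uniform on $[0,1]^3$. Unless stated otherwise, the values $2$ and $3$ of $Y$ have equal conditional probabilities.

Type $0$ receives the probability not assigned to other types below, which is positive. For this type, $\bar F(1\mid\vt,x)=1/(1+e^{-\vt^\top\zeta})$. This ensures identifiability and a positive definite information, with and without censoring.

Fix a smooth $\psi:\R^3\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^3$ and vanishes outside $[-\frac12,\frac12]^3$. Every other type has a period $r$ and a relative width $u<1$. Its law depends on $\vt$ only through
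\[
\varphi(\vt)=\sum_{z\in\mathbb Z^3}\psi\big((\vt/r-\zeta-z)/u\big)\in[0,1].
\]
Derivatives of $\varphi$ of order $l$ are $O((ru)^{-l})$. A fixed $\vt$ lies in the support of $\varphi$ with probability at most $u^3$. Moreover, $\varphi=1$ on the cubes of side $ru/2$ centered at the points of $r(\zeta+\mathbb Z^3)$. We call these cubes plateaus. We shall use the elementary bound $Q_\eps\le M_1^2/(4\eps)$. In all three families $\sup_\Theta\lambda_\vt$ is integrable, so consistency follows from Wald's theorem as quoted in the proof of Corollary~\ref{cor:cons}.

(a) Type $j\ge3$ has $r_j=2^{-j}$, $u_j=r_j^\alpha$ and probability $2jr_j^2/\log j$. Put
\[
f(2\mid\vt,x)=\frac{1-1/j}{2j},\qquad f(3\mid\vt,x)=\frac{1/j+(j-1)\varphi(\vt)}{2j},\qquad\text{so}\quad\bar F(1\mid\vt,x)=\frac{1+(j-1)\varphi(\vt)}{2j}.
\]
All three conditional probabilities are at least $1/(2j^2)$. Hence, on type $j$, we have $M_s\le Kj^K(r_ju_j)^{-s}$ in both the censored and the uncensored model, and $\Gamma\le K/(r_ju_j)$. This gives (B2) and the stated moments of $M_s$. Type $j$ contributes at most $Kj^Kr_j^2u_j^3(r_ju_j)^{-m}$ to the $m$-th moment of the score. These bounds are summable for $m<(2+3\alpha)/(1+\alpha)$, so (B1) holds.

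Let $\omega$ be the distance from $\zeta$ to $\mathbb Z^3$ in the maximum norm, so that $\PP(\omega\le y)\le8y^3$. On type $0$, $M_1$ is bounded. Also
\[
\E[M_1^2;J\ge3,\ \omega\le u_J]\le K\sum_jj^Ku_j<\infty .
\]
These two cases therefore contribute $o(1/t)$ to $\PP(Q_\eps>t)$ in both models.

Now let $J=j$ and $\omega>u_j$. Then $\varphi$ vanishes for $|\vt|\le r_j\omega/2$, and $\lambda_\vt\le2\log j$. So $Q_\eps\le8\log j/(r_j\omega)^2$. In the censored model, $\lambda_\vt$ can be positive only if $Y>1$, which has conditional probability $1/(2j)$. With $x_j=tr_j^2/\log j$, the contribution to $t\PP(Q_\eps>t)$ is at most
\[
x_j\,\PP(\omega^2<8/x_j)\le K\min(x_j,x_j^{-1/2}).
\]
Since $x_{j+1}\le x_j/4$, the sum over $j$ is bounded uniformly in $t$. In the uncensored model, $\lambda_\vt$ can be positive only if $Y=3$, so the $j$-th term carries an additional factor $1/j$. Each fixed term tends to zero as $t\to\infty$, and the terms with $j\ge j_0$ add up to at most $K/j_0$. Thus \eqref{eq:Q} holds without censoring.

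Consider the censored model. Since $t\PP(Q_1>t)$ is bounded, $\max_iQ_1(W_i)=O_\PP(n)$. Theorem~\ref{thm:upper} therefore gives
\begin{equation}\label{eq:local}
\sup_{|\vt|\le M/\sqrt n}L_n(\vt)=O_\PP(1)\qquad\text{for every fixed }M.
\end{equation}
Let $c=1/(4\|\Sigma\|)$ and $n=\lfloor cr_j^{-2}\log j\rfloor$, with $j\to\infty$. The event $\mathcal A_j=\{J=j,\ \omega>u_j,\ \delta=0\}$ has $n\PP(\mathcal A_j)\to c$. An observation in $\mathcal A_j$ has $\lambda_{\vt^*}=\log j$ at $\vt^*=r_j\zeta$, and $n|\vt^*|^2\le3c\log j$.

Since $\kappa_r=O(r^\eta)$ by the proof of Theorem~\ref{thm:cens}, Lemma~\ref{lem:dqm}(c) applies uniformly on $B_{2r_j}$. Conditionally on this observation, the other $n-1$ thus contribute at least $-\frac38\log j-\op(\log j)$ at $\vt^*$. A union bound over the index of the observation shows that $\sup_\Theta L_n\ge\frac12\log j$ with probability at least $1-e^{-c}-o(1)$. Together with \eqref{eq:local}, this gives $\limsup_n\PP(\sqrt n|\vtn|>M)\ge1-e^{-c}$ for every $M$.

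(b) Let $A=1/\alpha>1$. Type $j\ge3$ has $r_j=2^{-j}$, $u_j=r_j^A$, probability $r_j$, and $\bar F(1\mid\vt,x)=e^{\varphi(\vt)/j}/4$. The series $\sum_jr_ju_j^3(r_ju_j)^{-m}$ converges for $m<(1+3A)/(1+A)$. This bound exceeds $2$, so (B1) holds. Condition (B2) follows from $\Gamma\le K/(r_ju_j)$. On type $j$ we have $|\lambda_\vt|\le K/j$. So $Q_\eps$ vanishes on all but finitely many types, and on these $M_1$ is bounded. Hence $Q_\eps$ is bounded and \eqref{eq:Q} holds.

For a censored observation of type $j$, $\lambda_\vt=(\varphi(\vt)-\varphi(0))/j$. Consequently, for some $c>0$,
\[
\E M_1^\alpha\ge c\sum_jr_j(jr_ju_j)^{-\alpha}=\infty,\qquad\E|S|^3\ge c\sum_jr_ju_j^3(jr_ju_j)^{-3}=\infty .
\]
If also $\varphi(0)=0$, then $\lambda_\vt=1/j$ at $\vt=r_j\zeta\in B_{2r_j}$. The expected supremum in the statement is thus at least $cr_j/j^2$ for $r=2r_j$.

(c) The types come in blocks $k=1,2,\dots$. Block $k$ has $k^2$ types, each with probability $n_k^{-1/2}$ and $\bar F(1\mid\vt,x)=e^{\varphi(\vt)/k}/4$. Their periods and widths are
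\[
r_{k,1}=n_k^{-1/2},\qquad u_{k,l}=r_{k,l}^{k^2+5},\qquad r_{k,l+1}=r_{k,l}u_{k,l}/4 .
\]
On block $k$ we have $\Gamma\le Kn_k^{c_k}$, where $c_k$ depends only on $k$. Starting from $n_0=1$, we can therefore choose increasing integers $n_k$ so large that
\[
k^2n_k^{-1/2}\,\Psi(Kn_k^{c_k})\le2^{-k-1}/n_{k-1}.
\]
We also require that the first three derivatives of $\ell_1$ are bounded by $n_k^{1/4}$ on type $0$ and on the blocks before $k$. Then $\E\Psi(\Gamma(X))<\infty$. Every type in a block has $u^3(ru)^{-5/2}\le1$, so (B1) holds with $\eta=1/2$. As in (b), $Q_\eps$ is bounded.

Let $n=n_k$ and $k\to\infty$. A plateau of the $l$-th type in block $k$ has side $2r_{k,l+1}$. It therefore contains a plateau of the next type, whatever the two values of $\zeta$. For each ordered tuple of $k^2$ distinct indices, use the $\zeta$ of its $l$-th member for the $l$-th type. We can then choose a point $\vt^*$ with $|\vt^*|\le3/\sqrt n$ that lies in a plateau of every member, as a measurable function of these $\zeta$.

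With probability tending to one, the following all hold.
\begin{itemize}
\item No observation belongs to a later block.
\item Each type of block $k$ has a censored observation.
\item All observations of block $k$ have $\varphi(0)=0$.
\item For every tuple, all observations of block $k$ outside the tuple have $\varphi(\vt^*)=0$.
\end{itemize}
Indeed, the probabilities of failure are at most $2^{-k}$, $k^2e^{-\sqrt n/4}$, $nu_{k,1}^3$ and $n^{k^2+1}u_{k,1}^3$, respectively. On this event, choose a tuple whose $l$-th member is censored and of the $l$-th type. At its point $\vt^*$, block $k$ contributes exactly $k^2/k=k$ to $L_n$.

Type $0$ and the earlier blocks contribute $O_\PP(1)$, uniformly over $|\vt|\le3/\sqrt n$. This follows from Taylor's formula. Restricted to these types, the score has mean zero and covariance at most $\Sigma$. The average Hessian has bounded mean, and its entries have variance $O(n^{-1/2})$. The cubic remainder is $O(n^{-1/4})$. Hence $L_n(\vtn)\ge k-O_\PP(1)$.
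\end{proof}

\section{Proofs of lemmas and corollaries}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Take an $(\eps/T)^{1/a}$-grid of $B_r$. If $N_r\le T$ and $\lambda_\vt>v$, then a nearest grid point has $\rho_{\vt'}>v-\eps\ge0$, and so $\lambda_{\vt'}=\rho_{\vt'}$. A union bound gives \eqref{eq:grid}. For \eqref{eq:tail}, take $\eps=1$ and $T=e^{\gamma v}$, so that $T^{q/a}=e^{v/2}$. Since $\E(e^{\lambda_\vt/2}-1)^2\le h^2(\vt)$, we have $\PP(\lambda_\vt>v-1)\le Ke^{-v}h^2(\vt)$ for $v\ge2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
The likelihood is measurable in the data and continuous on the compact set $\Theta'$, so it has a measurable maximizer (Jennrich, 1969, Lemma 2). Integrating \eqref{eq:tail} over $v$ gives $\E U_r<\infty$. Wald's theorem, in the form of Ferguson (1996, Theorem 17), gives almost sure convergence of the maximizers if the parameter set is compact, $\vt_0$ is identifiable, and $\lambda_\vt$ is continuous in $\vt$ and bounded above by an integrable variable. All these conditions hold.
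\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dqm}]
Put $\xi=2(e^{\lambda_\vt/2}-1)$. By (A1),
\[
\E(\xi-\vt^\top S)^2=o(|\vt|^2),\qquad\E\xi=-h^2(\vt)=-\tfrac14\vt^\top\Sigma\vt+o(|\vt|^2).
\]
In particular, $\E S=0$. Along any sequence $\vt\to0$, the variables $\xi^2/|\vt|^2$ are uniformly integrable and $\xi\to0$ in probability. So $\E\xi^2\min(1,|\xi|)=o(|\vt|^2)$. Each of
\[
\big|[\lambda_\vt]_1-\xi+\xi^2/4\big|,\qquad([\lambda_\vt]_1-\xi)^2,\qquad|[\lambda_\vt]_1|^3,\qquad e^{\lambda_\vt}\ind{\lambda_\vt>1}
\]
is at most $K\xi^2\min(1,|\xi|)$. For $|\xi|\le1/2$, this follows by expanding $\lambda_\vt=2\log(1+\xi/2)$. For $|\xi|>1/2$, each is at most $K\xi^2$. This proves (a) and (b).

In (c), $L_n(\vt_n)=\sum_i[\lambda_{\vt_n}(W_i)]_1$ with probability tending to one. The claim then follows from (a), (b) and Chebyshev's inequality.

For (d), fix $\beta\in\R^q$ and choose $\vt_n\in\Theta'$ with $\sqrt n\,\vt_n\to\beta$. By (a) and (c), $\sup_{\Theta'}L_n\ge\beta^\top\Delta_n-\frac12\beta^\top\Sigma\beta-\op(1)$. Take the maximum over a fine finite grid of values $\beta$ in a large ball, and use the tightness of $\Delta_n$.
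\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:auto}]
We may assume $\eps\le1$. For $T\ge1$, inequality \eqref{eq:grid} gives
\[
r^{-2}\PP(U_r>\eps)\le bT^{-a}+3^q(2T/\eps)^{q/a}\cdot8\kappa_r/\eps^3 .
\]
Letting $r\to0$ and then $T\to\infty$ shows that $\PP(U_r>\eps)=o(r^2)$. With $r_j=2^{-j}r_0$, $v_j=tr_j^2$ and $M\ge3$, we obtain from \eqref{eq:tail}
\[
t\PP(Q_\eps>t)\le t\PP(U_{M/\sqrt t}>\eps)+\sum_{v_j>M^2}t\PP(U_{r_j}>v_j/4)\le o(1)+K\sum_{v_j>M^2}v_je^{-a\gamma v_j/4}.
\]
The last sum tends to zero as $M\to\infty$, uniformly in $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Take $r_0$ so small that $B_{r_0}\subseteq V$ and $\kappa_r\le1$ for $r\le r_0$. It suffices to check (A2) and the bound in Lemma~\ref{lem:auto}. We have $\PP(M_s>t)\le Kt^{-2/s}$ for all $t>0$.

Let $s\le1$. Decreasing $a$ and doubling $b$ preserves (A2), so we may assume $a\le s$. Then $N_r\le2M_sr^s$, and $\PP(N_r>t)\le Kr^2t^{-2/s}\le Kr^2t^{-a}$ for $t\ge1$.

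Let $s>1$ and take $a=1$. Lemma~\ref{lem:dqm}(a) shows that $D\ell_1(0)=S$ almost surely. For $\vt,\vt'\in B_r$ and $u=|\vt-\vt'|/r\le2$, we therefore have
\[
|\rho_\vt-\rho_{\vt'}|\le(r|S|+r^sM_s)\,u .
\]
This gives $\PP(N_r>t)\le Kr^2/t$ for $t\ge1$. Since $2/s<2$,
\[
\E\min\{1,(xM_s)^2\}=\int_0^12y\,\PP(M_s>y/x)\,dy\le Kx^{2/s},\qquad x>0 .
\]
So the left side of (A2) is at most $Kr^2(u^2+u^{2/s})\le Kr^2u$.

If $\E M_1^2<\infty$, then (A2) and the tail bound for $s=1$ are immediate.

Finally, assume the conditions of Kremling and Dikta (2025, Theorem 5). Their integrable envelope of the Hessian gives $\E M_2<\infty$, so only (A1) remains to be shown. Put $S=D\ell_1(0)$. Their proof derives $\E S=0$ and $\E D^2\ell_1(0)=-\E SS^\top=-\Sigma$ from the interchange assumptions, and they assume that $\Sigma$ is positive definite. By dominated convergence, $\E\lambda_\vt=-\frac12\vt^\top\Sigma\vt+o(|\vt|^2)$. Moreover,
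\[
h^2(\vt)=2(1-\E e^{\lambda_\vt/2})=-\E\lambda_\vt-2\E\big(e^{\lambda_\vt/2}-1-\lambda_\vt/2\big).
\]
Let $\vt\to0$ with $\vt/|\vt|\to v$. The last integrand is nonnegative, so Fatou's lemma gives $\limsup h^2(\vt)/|\vt|^2\le\frac14v^\top\Sigma v$. On $\{p_0>0\}$, the functions $(\sqrt{p_\vt}-\sqrt{p_0})/|\vt|$ converge almost everywhere to $\frac12v^\top S\sqrt{p_0}$, whose squared norm is exactly $\frac14v^\top\Sigma v$. By Fatou's lemma again, their norms on $\{p_0>0\}$ converge to the norm of the limit, and their norms on $\{p_0=0\}$ tend to zero. Almost everywhere convergence together with convergence of norms implies convergence in $L^2(\mu)$. This is (A1).
\end{proof}

\end{document}
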